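# Block-sparse compressed sensing: lower bounds on the non-convex model for every measurement matrix

Claude

*Autonomous unpublished manuscript*

The mixed $\ell_2/\ell_p$-norm optimization, $0<p<1$, is used to recover signals with at most $K$ nonzero blocks among $n$ blocks of size $d$. In this article, we bound from below the number $M$ of measurements needed to recover all such signals, whatever the measurement matrix. For fixed $p$, $n\ge2K$ and $K\to\infty$, we prove $M\ge(\kappa_p(n/K)-o(1))Kd$ with an explicit function $\kappa_p$. For example, $\kappa_{1/2}(n/K)=1+2/\sqrt3$ when $n\ge3K$. The constant is attained when $d/\log(en/K)\to\infty$, and no other norm inside the blocks lowers it when $\log d=o(K)$. For $n\ge3K$ and all $K,d,p$, we also prove $M\ge(2K-1)d+cKd(p^2+p/\sqrt d)$ with an absolute constant $c>0$. When $3K\le n=O(K)$, this is sharp up to the value of $c$ and an additive $O(d)$. In that range, the largest exponent that can work with $(2K+1)d$ measurements has order $\sqrt{\min(d,K)}/K$.

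**Keywords:** block-sparse compressed sensing; non-convex model; null space property; lower bound; optimal measurement matrix

## 1. Introduction

The cost of acquiring a signal is governed by the number of measurements. Compressed sensing [1,2] reduces this number by reconstructing a sparse signal $x\in\mathbb R^N$ from
$$y=\Phi x,\qquad \Phi\in\mathbb R^{M\times N}.\tag{1}$$
In the block-sparse setting [3], $x$ consists of $n$ blocks $x[1],\dots,x[n]\in\mathbb R^d$, of which at most $K\le n/2$ are nonzero. No method can recover all these signals if $M<2Kd$. Minimizing the number of nonzero blocks reaches this limit for a generic matrix, but it is a combinatorial problem.

The usual convex relaxation is the mixed $\ell_2/\ell_1$-norm optimization. Following the scalar method of Chartrand [4], Yin, Li and Fang [5] proposed the non-convex model
$$\min_{x'}\ \|x'\|_{(2,p)}\quad\text{s.t.}\quad \Phi x'=y,\qquad \|x\|_{(2,p)}=\sum_{j=1}^n\|x[j]\|_2^p,\quad 0<p<1.\tag{2}$$
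They proved recovery under a block restricted isometry condition which becomes weaker as $p$ decreases. Further sufficient conditions are given in [6,7]. We ask how far any such result can go: how few rows can a matrix have if (2) recovers every $K$-block-sparse signal?

Sharp results are known for random matrices. For $d=1$, Chartrand and Staneva [8] bounded the number of Gaussian measurements in terms of $p$, and Wang, Xu and Tang [9] found the Gaussian threshold as $M/N\to1$. Gaussian thresholds for the convex block model, including their limits for long blocks, were studied in [10,11]. These results do not exclude a better, specially designed matrix. Indeed, for $d=1$, Sun [12] showed that every matrix which is injective on $K$-sparse signals works for some $p>0$.

The earlier lower bounds for arbitrary matrices come from packing arguments [13–16]. The closest one is due to Foucart, Pajor, Rauhut and Ullrich [14, Lemma 2.4]. For $d=1$ and even $K$, it reads
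$$M\ge\frac{pK}{2\log 9}\log\frac{N}{2K},$$
which exceeds $2K$ only if $p\log(N/2K)>8$. The block versions [15,16] determine the order $Kd+K\log(en/K)$ for convex or stable recovery. None of them gives a coefficient of $Kd$ larger than the trivial value $2$.

This article gives two lower bounds which hold for every matrix. Define
$$F_p(t)=\frac{(1+t^{1-1/p})^2}{1+t^{1-2/p}},\qquad \kappa_p(\rho)=\max_{1\le t\le\rho-1}F_p(t)\quad(\rho\ge2).\tag{3}$$
Theorem 1 states that $M\ge(\kappa_p(n/K)-o(1))Kd$ for fixed $p$ as $K\to\infty$, uniformly in $d$ and $n\ge2K$. Theorem 2 is non-asymptotic, so it also covers exponents which decrease with $K$. For $n\ge3K$, it states that
$$M-2Kd+d\ \ge\ cKd\Big(p^2+\frac p{\sqrt d}\Big).$$
For instance, a $2K\times N$ matrix with $N\ge3K$ can support $\ell_p$-recovery of all $K$-sparse vectors only if $p=O(1/K)$. The bound of [14] gives only $p=O(1/\log(N/K))$.

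Section 2 recalls the null space property. Section 3 contains the two lower bounds, which are the main contribution. Section 4 uses standard Gaussian estimates to show that the first is sharp for long blocks, and the second is sharp in order for $n=O(K)$. Section 5 concludes.

## 2. Block-sparse recovery and the null space property

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and we put $H=\log(en/K)$. For a set $S$ of block indices, $h_S$ keeps the blocks of $h$ in $S$, and $\Phi_S$ is the corresponding submatrix. Unless stated otherwise, $c$ and $C$ denote positive absolute constants whose values may change.

We say that $\Phi$ is **$(K,p)$-recovering** if every $K$-block-sparse $x$ is the unique solution of (2) with $y=\Phi x$. The following criterion is the block form of [17] and [14, Lemma 2.2].

**Lemma 1** *The matrix $\Phi$ is $(K,p)$-recovering if and only if*
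$$\|h_S\|_{(2,p)}<\|h_{S^c}\|_{(2,p)}\quad\text{for all }h\in\ker\Phi\setminus\{0\},\ |S|\le K.\tag{4}$$

**Proof** The distinct vectors $h_S$ and $-h_{S^c}$ have the same measurements, so (4) is necessary. If $x$ is supported on $S$, then $\|x+h\|_{(2,p)}\ge\|x\|_{(2,p)}-\|h_S\|_{(2,p)}+\|h_{S^c}\|_{(2,p)}$, so (4) is sufficient. ∎

In particular, (4) forces every nonzero kernel vector to have more than $2K$ nonzero blocks. Hence $M\ge2Kd$.

We will use Hölder's inequality in the form
$$\sum_i z_i^p\ \ge\ \Big(\sum_i z_i\Big)^{2-p}\Big/\Big(\sum_i z_i^2\Big)^{1-p},\qquad z_i\ge0\text{ not all zero}.\tag{5}$$

## 3. Lower bounds for the non-convex model

### 3.1. Motivation

Consider a vector with $K$ blocks of norm $1$ and $tK$ blocks of norm $t^{-1/p}$. It just violates (4), and its block norms $z_j$ satisfy
$$\Big(\sum_j z_j\Big)^2\Big/\sum_j z_j^2=KF_p(t).$$
This ratio controls the Gaussian threshold for long blocks, as Section 4 shows.

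In an arbitrary kernel we cannot prescribe the block norms, since the matrix may, for example, force two blocks to be equal. We therefore construct a family of kernel vectors, one for each support, and show that they cannot all satisfy (4). For small $p$ we use a different observation: (4) makes the kernel vectors on slightly more than $2K$ blocks almost flat, and there is a limit to how flat a subspace can be.

### 3.2. The optimal constant

The first bound holds for a wider class of models. Let $W_j:\mathbb R^d\to[0,\infty)$ satisfy
$$W_j(su)=|s|W_j(u),\qquad \|u\|\le W_j(u)\le\Lambda\|u\|,$$
and put $\Omega(x)=\sum_jW_j(x[j])^p$. Model (2) is the case $\Lambda=1$.

**Theorem 1** *For every $p\in(0,1)$ and $\varepsilon>0$ there are $K_0$ and $\eta>0$ with the following property. Let $K\ge K_0$, $n\ge2K$, $d\ge1$ and $\Lambda\le e^{\eta K}$. If every $K$-block-sparse $x$ is the unique minimizer of $\Omega(x')$ subject to $\Phi x'=\Phi x$, then*
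$$M\ge(\kappa_p(n/K)-\varepsilon)Kd.$$

The family of kernel vectors comes from the next lemma. For $S\subset\{1,\dots,\nu\}$ and an angle $\omega$, put
$$\pi_\omega(S)=(\sin^2\omega)^{|S|}(\cos^2\omega)^{\nu-|S|}.$$
This is a product probability measure on subsets.

**Lemma 2** *Let $0\le\alpha<1$, and let $V\subset(\mathbb R^d)^\nu$ be a subspace with $\dim V\ge(1-\alpha)\nu d$. Let $\beta,\omega>0$ satisfy $\omega+\beta<\pi/2$ and $\cos^2\beta>\alpha$, and put $\gamma=1-\sin^2\beta/(1-\alpha)>0$. Then there are vectors $\psi_S\in V$, indexed by $S\subset\{1,\dots,\nu\}$, such that*

*(a) $\psi_{S\cup\{j\}}[j]=\tan(\omega+\beta)\,\psi_S[j]$ whenever $j\notin S$;*

*(b) $\sum_S\|\psi_S\|^2\le1$;*

*(c) $\sum_S\sqrt{\pi_\omega(S)}\,\|\psi_S\|\ge\gamma$.*

**Proof** For $A\subset\{1,\dots,\nu\}$, let $\Pi_A$ be the orthogonal projector of $V$ onto $\{h\in V:h_A=0\}$. Its trace is at least $\dim V-|A|d$. Hence $\bar\Pi=\sum_A\pi_\beta(A)\Pi_A$ satisfies
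$$\operatorname{tr}\bar\Pi\ge\dim V-\nu d\sin^2\beta\ge\gamma\dim V.$$
Choose a unit vector $v\in V$ with $\langle v,\bar\Pi v\rangle\ge\gamma$.

Put $\varphi=\omega+\beta$ and
$$U=\begin{pmatrix}\cos\varphi&-\sin\varphi\\ \sin\varphi&\cos\varphi\end{pmatrix}^{\otimes\nu}.$$
The rows and columns of this orthogonal matrix are indexed by subsets. In the $j$th factor, the second row or column corresponds to sets containing $j$. With $c_A=(-1)^{|A|}\sqrt{\pi_\beta(A)}$, define
$$\psi_S=\sum_AU(S,A)\,c_A\,\Pi_Av.$$

Only sets $A$ with $j\notin A$ contribute to the $j$th block. For these sets and $j\notin S$, we have $U(S\cup\{j\},A)=\tan\varphi\;U(S,A)$. This proves (a).

By orthogonality of $U$, we have $\sum_S\|\psi_S\|^2=\sum_Ac_A^2\|\Pi_Av\|^2\le1$. This proves (b).

The rotation by $\varphi$ maps $(\cos\beta,-\sin\beta)$ to $(\cos\omega,\sin\omega)$. Thus $Uc=\sqrt{\pi_\omega}$ and $U^T\sqrt{\pi_\omega}=c$. It follows that
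$$\sum_S\sqrt{\pi_\omega(S)}\,\psi_S=\sum_Ac_A^2\,\Pi_Av=\bar\Pi v.$$
The last vector has norm at least $\gamma$, which proves (c). ∎

**Proof of Theorem 1** Suppose that the statement fails for some $p$ and $\varepsilon$. Then there is a sequence of counterexamples with $K\to\infty$ and $\log\Lambda=o(K)$.

Let $t_K$ attain the maximum in $\kappa_p(n/K)$. These numbers are bounded, because $F_p(1)=2$ and $F_p(t)\to1$ as $t\to\infty$. Put $\nu=\lfloor(1+t_K)K\rfloor\le n$, and let $V$ consist of the kernel vectors supported on the first $\nu$ blocks. Then $\dim V\ge\nu d-M$. Along a subsequence,
$$t_K\to t,\qquad \frac M{\nu d}\to\alpha_0,\qquad (1+t)\alpha_0\le F_p(t)-\varepsilon.$$

Define angles $0<\omega_0\le\varphi_0<\pi/2$ by $\cot\omega_0=t^{1/2}$ and $\tan\varphi_0=t^{1/p-1/2}$. Then $\sin^2\omega_0=1/(1+t)$ and
$$\cos^2(\varphi_0-\omega_0)=\frac{(1+t^{1/p-1})^2}{(1+t^{2/p-1})(1+t^{-1})}=\frac{F_p(t)}{1+t}>\alpha_0.$$
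Fix $\alpha>\alpha_0$ and $\beta>\varphi_0-\omega_0$ with $\cos^2\beta>\alpha$ and $\omega_0+\beta<\pi/2$. Since $\tan(\omega_0+\beta)>(\cot\omega_0)^{2/p-1}$, we can fix $\omega\in(0,\omega_0)$ such that
$$q:=\tan(\omega+\beta)>(\cot\omega)^{2/p-1}.\tag{6}$$

For large $K$, Lemma 2 applies to $V$. Define
$$I_k=\sum_{|S|=k}\Omega\big((\psi_S)_S\big),\qquad O_k=\sum_{|S|=k}\Omega\big((\psi_S)_{S^c}\big).$$
Property (a) gives the identity $I_{k+1}=q^pO_k$. The necessity argument of Lemma 1 applies to $\Omega$ and gives $I_k\le O_k$ for $k\le K$. Therefore, for $k\le K$,
$$O_K\ \ge\ q^{p(K-k)}O_k\ \ge\ \tfrac12\,q^{p(K-k)}\sum_{|S|=k}\|\psi_S\|^p.\tag{7}$$
On the other hand, (b) and Hölder's inequality give
$$O_K\le\Lambda^p\Big[\nu\binom\nu K\Big]^{1-p/2}.\tag{8}$$

Next, we choose $k$. By Chebyshev's inequality, the sets with $\big||S|-\nu\sin^2\omega\big|>\nu^{2/3}$ have $\pi_\omega$-measure $o(1)$. By (b) and the Cauchy–Schwarz inequality, they contribute $o(1)$ to (c). Hence some $k=\nu\sin^2\omega+o(\nu)$ satisfies
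$$\sum_{|S|=k}\sqrt{\pi_\omega(S)}\,\|\psi_S\|\ge\frac{\gamma}{2(\nu+1)}.$$
For these sets $\pi_\omega(S)\le1/\binom\nu k$. Using (5) and (b), we obtain
$$\sum_{|S|=k}\|\psi_S\|^p\ \ge\ \Big(\frac\gamma{2(\nu+1)}\Big)^{2-p}\binom\nu k^{1-p/2}.\tag{9}$$

Since $\omega<\omega_0$, the ratio $(K-k)/K$ has a positive limit. Combining (7)–(9) gives
$$q^{p(K-k)}\le e^{o(K)}\left[\binom\nu K\Big/\binom\nu k\right]^{1-p/2}\le e^{o(K)}\Big(\frac{\nu-k}{k+1}\Big)^{(K-k)(1-p/2)}.$$
Taking the $p(K-k)$th root and letting $K\to\infty$ yields $q\le(\cot\omega)^{2/p-1}$. This contradicts (6). ∎

**Remark 1** By John's theorem, arbitrary norms on the blocks have the required form with $\Lambda=\sqrt d$ after an invertible linear change of variables in each block. This change can be absorbed into $\Phi$. Hence Theorem 1 covers all inner norms and all fixed positive block weights when $\log d=o(K)$. Under the same condition it covers the plain $\ell_p$-norm optimization, for which $\Lambda=d^{1/p-1/2}$.

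**Remark 2** A similar addition of angles describes the extreme Krawtchouk roots in the linear programming bound for codes [18]. The quantity $\cos^2(\varphi_0-\omega_0)$ also has the form of an edge of Wachter's law [19]. Neither result is used in the proof.

### 3.3. Small exponents

Theorem 1 keeps $p$ fixed. The next theorem describes the approach to the limit $2Kd$ as $p\to0$, with no asymptotics.

**Theorem 2** *There is an absolute constant $c>0$ such that, for all $K,d\ge1$, $n\ge3K$ and $0<p<1$, every $(K,p)$-recovering matrix satisfies*
$$M-2Kd+d\ \ge\ cKd\Big(p^2+\frac p{\sqrt d}\Big).$$

We measure flatness with the bounded function $G(z)=e^{-z^2}$.

**Lemma 3** *There are absolute constants $c>0$ and $r_0\in\mathbb N$ with the following property. Let $V\subset(\mathbb R^d)^\nu$ be a subspace of dimension $D\ge rd$, where $r\ge r_0$. Assume that every nonzero $h\in V$ has more than $\nu/2$ nonzero blocks. If a continuous function $\mu:V\to[0,\infty)$ satisfies*
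$$\sum_{j=1}^\nu\big|G(\|h[j]\|)-G(\mu(h))\big|\le\Delta\quad\text{for all }h\in V,\tag{10}$$
*then $\Delta\ge c(\sqrt{r\nu}+\nu/\sqrt d)$.*

**Proof** Since $r\le\nu$, we may assume $\Delta\le\nu/400$.

*Step 1: choice of coordinates.* We use a regularized form of the isotropic positions of Lewis [20] and Forster [21]. For an isomorphism $T:\mathbb R^D\to V$, define $R_j$ by $R_jg=(Tg)[j]$. Put $Q_j=R_j^TR_j$ and $w_j=\operatorname{tr}Q_j$. Consider
$$\Psi(T)=\frac\nu D\log|\det T|-\sum_j\log(1+w_j),$$
where $|\det T|$ is the product of the singular values.

Let $k=\lfloor\nu/2\rfloor+1$. By compactness, there is $\delta>0$ such that every unit vector in $V$ has $k$ blocks of norm at least $\delta$. Hence
$$\Psi(T)\le\nu\log\|T\|-2k\log(\delta\|T\|),$$
which tends to $-\infty$ as $\|T\|\to\infty$. On bounded sets, $\Psi\to-\infty$ as $\det T\to0$. So $\Psi$ has a maximizer $T$. Differentiating along $T(I+sX)$, with $X$ symmetric, gives
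$$\sum_j\frac{Q_j}{1+w_j}=\frac\nu{2D}I,\qquad\text{and hence}\qquad\sum_j\frac{w_j}{1+w_j}=\frac\nu2.\tag{11}$$
The second identity shows that at least $\nu/3$ indices have $w_j\ge1/3$, and at least $\nu/3$ have $w_j\le3$.

Let $g$ be standard Gaussian in $\mathbb R^D$. Put $a=\mathbb EG(\mu(Tg))$ and
$$a_j=\mathbb EG(\|R_jg\|)=\det(I+2Q_j)^{-1/2}\in\big[e^{-w_j},\,(1+2w_j)^{-1/2}\big].$$
By (10), $\sum_j|a_j-a|\le\nu/400$. Thus $J=\{j:|a_j-a|\le1/100\}$ has at least $3\nu/4$ elements, and it meets both sets of indices above. For $j\in J$, it follows that
$$\tfrac1{40}\le e^{-3}-\tfrac1{50}\le a_j\le\sqrt{3/5}+\tfrac1{50}\le\tfrac45.$$
Together with (11), this gives
$$\frac15\le w_j\le800\quad(j\in J),\qquad\sum_{j\in J}Q_j\preceq\frac{401\nu}DI.\tag{12}$$

*Step 2: the term $\nu/\sqrt d$.* Since $Q_j$ has rank at most $d$, we have $\|Q_j\|_F^2\ge1/(25d)$ for $j\in J$. The numbers $\operatorname{tr}(Q_iQ_j)$ are nonnegative. By (12), their average over $J\times J$ is at most $C/(rd)$. If $r_0$ is large, at least half of the pairs have $\operatorname{tr}(Q_iQ_j)\le1/(50d)$, and so $\|Q_i-Q_j\|_F^2\ge1/(25d)$.

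For such a pair, $Y=\|R_ig\|^2-\|R_jg\|^2$ satisfies $\mathbb EY^2\ge2/(25d)$. Every polynomial of degree two in Gaussian variables satisfies $\mathbb EY^4\le81(\mathbb EY^2)^2$ [22, Chapter 5]. By the Paley–Zygmund inequality, $|Y|\ge1/(5\sqrt d)$ with probability at least $1/324$. By (12) and Markov's inequality, both $\|R_ig\|^2$ and $\|R_jg\|^2$ are at most $C$, except with probability $1/648$. Therefore
$$\mathbb E\big|G(\|R_ig\|)-G(\|R_jg\|)\big|\ge c/\sqrt d.$$
By (10), the sum of the left side over all pairs is at most $2\nu\Delta$. Hence $\Delta\ge c\nu/\sqrt d$.

*Step 3: the term $\sqrt{r\nu}$.* For $j\in J$, let $B_j$ be obtained from $Q_j$ by replacing each eigenvalue $\lambda$ by $\min(d\lambda,1)$. Then $B_j^2\preceq dQ_j$. The eigenvalues of $Q_j$ below $1/(10d)$ have sum at most $1/10$, so the others have sum at least $1/10$. Thus
$$\sum_{j\in J}B_j^2\preceq\frac{401\nu}rI,\qquad\operatorname{tr}(Q_jB_j)\ge\frac1{100}.\tag{13}$$

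Let $\sigma_j$, $j\in J$, be independent uniform signs, independent of $g$. For a small absolute constant $\eta$, put $t=\eta\sqrt{r/\nu}\le\eta$ and
$$h=T\Big(g+t\sum_{i\in J}\sigma_iB_ig\Big).$$
For $j\in J$, write $h[j]=R_jg+\xi_j+t\sigma_jv_j$, where
$$v_j=R_jB_jg,\qquad \xi_j=t\sum_{i\ne j}\sigma_iR_jB_ig.$$
Neither vector depends on $\sigma_j$. By (12) and (13), $\mathbb E\|v_j\|^2\le C$ and $\mathbb E\|\xi_j\|^2\le C\eta^2$.

The function $f(u)=-e^{-\|u\|^2}$ has Hessian of norm at most $2$. Averaging first over $\sigma_j$, we obtain
$$\mathbb E\,\sigma_jf(h[j])=\frac t2\int_{-1}^1\mathbb E\big\langle\nabla f(R_jg+\xi_j+stv_j),v_j\big\rangle\,ds\ \ge\ t\big(\mathbb E\langle\nabla f(R_jg),v_j\rangle-C\eta\big).$$
The remaining expectation is a Gaussian integral:
$$\mathbb E\langle\nabla f(R_jg),v_j\rangle=2a_j\operatorname{tr}\big(Q_jB_j(I+2Q_j)^{-1}\big)\ge\frac{2a_j\operatorname{tr}(Q_jB_j)}{1+2w_j}\ge c.$$
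Fix $\eta$ small enough. Summing over $J$ and using (10) gives
$$c\sqrt{r\nu}\ \le\ \sum_{j\in J}\mathbb E\,\sigma_jf(h[j])\ \le\ \Delta+\mathbb E\Big|\sum_{j\in J}\sigma_j\Big|\ \le\ \Delta+\sqrt\nu.$$
For large $r_0$, the last term is at most half of the left side. Together with Step 2, this proves the lemma. ∎

**Proof of Theorem 2** Put
$$m=\lceil M/d\rceil\ge2K,\qquad E=m-2K+1,\qquad r=r_0E,\qquad\nu=m+r.$$
Then $\nu-2K\le2r$ and $Ed\le2(M-2Kd+d)$. It suffices to prove $E\ge cK(p^2+p/\sqrt d)$. If $\nu>3K$, then $E>K/(2r_0)$, and we are done. So assume $\nu\le3K\le n$.

Let $V$ consist of the kernel vectors supported on the first $\nu$ blocks. Then $\dim V\ge rd$, and each nonzero $h\in V$ has more than $2K>\nu/2$ nonzero blocks. Let $\mu(h)$ be the $K$th largest block norm. For $h\ne0$, write $z_j=\|h[j]\|$ and $\mu=\mu(h)>0$, and let $S$ index the $K$ largest blocks. By (4),
$$\sum_{j=1}^\nu|z_j^p-\mu^p|=\sum_{j\in S}z_j^p-\sum_{j\notin S}z_j^p+(\nu-2K)\mu^p\ \le\ 2r\mu^p.$$

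The function $u\mapsto G(e^u)$ is $1$-Lipschitz with values in $[0,1]$. Also, $|e^{pu}-1|\ge\frac p2\min(1,|u|)$. Hence
$$|G(z_j)-G(\mu)|\le\frac2p\,\big|(z_j/\mu)^p-1\big|,$$
and (10) holds with $\Delta=4r/p$. Lemma 3 gives $r\ge cp(\sqrt{rK}+K/\sqrt d)$. Thus $r\ge cp^2K$ and $r\ge cpK/\sqrt d$, and the claim follows from $r=r_0E$. ∎

## 4. Sharpness of the lower bounds

In this section, $\Phi$ has independent standard Gaussian entries. The two propositions are included to show that the lower bounds cannot be raised.

### 4.1. Gaussian measurements

The first estimate follows the use of Gordon's theorem in [11]. It includes the convex case $p=1$, with the same definitions.

**Proposition 1** *Let $0<p\le1$, $n\ge2K$ and $\kappa=\kappa_p(n/K)$. If $\sqrt M\ge\sqrt{\kappa Kd}+7\sqrt{KH}$, then $\Phi$ is $(K,p)$-recovering with probability at least $1-e^{-KH}$.*

**Proof** Let $\mathcal T$ be the set of unit vectors which violate the inequality in (4) for some $|S|\le K$. We first show that the block norms $z_1\ge z_2\ge\cdots$ of such a vector satisfy
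$$\Big(\sum_jz_j\Big)^2\le\kappa K\sum_jz_j^2.\tag{14}$$
This is clear if $z_{K+1}=0$. Otherwise, rescale so that $z_1,\dots,z_K$ have mean $1$. Their squares then sum to at least $K$, and their $p$th powers sum to at most $K$. Define $s\in(0,1]$ and $t>0$ by
$$\sum_{j>K}z_j=Kts,\qquad\sum_{j>K}z_j^2=Kts^2.$$
The Cauchy–Schwarz inequality gives $t\le n/K-1$. By (5), $Kts^p\le\sum_{j>K}z_j^p\le K$.

The ratio $(\sum z_j)^2/\sum z_j^2$ is at most $K(1+ts)^2/(1+ts^2)$, which increases with $s\in(0,1]$. It is therefore at most $2K$ if $t\le1$, and at most $KF_p(t)$ if $t>1$. This proves (14).

Let $g$ be standard Gaussian in $\mathbb R^N$, and put $\zeta_j=(\|g[j]\|-\sqrt d-\sqrt{2H})_+$. Gaussian concentration gives $\mathbb E\zeta_j^2\le2e^{-H}$, so $\mathbb E\|\zeta\|\le\sqrt K$. Using (14) and $\kappa\le4$, we obtain
$$w:=\mathbb E\sup_{h\in\mathcal T}\langle g,h\rangle\le(\sqrt d+\sqrt{2H})\sqrt{\kappa K}+\sqrt K\le\sqrt{\kappa Kd}+4\sqrt{KH}.$$
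By Gordon's theorem [23, Theorem 9.21], $\inf_{h\in\mathcal T}\|\Phi h\|>\sqrt M-1-w-u$ with probability at least $1-e^{-u^2/2}$. Take $u=\sqrt{2KH}$ and apply Lemma 1. ∎

To match Theorem 2, the error term must also decrease with $p$.

**Proposition 2** *For every $A\ge1$ there is $C_A$ with the following property. If $n\ge3K$, $H\le Ad$, $0<p<1$ and*
$$M\ge2Kd+C_AKd\big(p^2+p\sqrt{H/d}\big),$$
*then $\Phi$ is $(K,p)$-recovering with probability at least $1-e^{-KH}$.*

**Proof** In this proof, $C$ may depend on $A$ but on nothing else. We fix $\theta=1/200$, then a large $B=B(A)$, and then a small $p_0=p_0(A)$. For $p\ge p_0$, Proposition 1 suffices once $C_A$ is large.

Let $p<p_0$, and put $\lambda=p^2+p\sqrt{H/d}$ and $\epsilon=e^{-\theta/p}$. Deleting rows enlarges the kernel, so we may assume
$$M=2Kd+\lceil BKd\lambda\rceil=(2K+E)d,\qquad BK\lambda\le E\le K.$$
Put $k=2K+\lfloor E/2\rfloor$ and
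$$\chi(a)=\max\Big\{0,\ \log\frac1{3\max(a,\epsilon^3)}\Big\}.$$
The function $\chi$ is $\epsilon^{-3}$-Lipschitz.

*Step 1: four estimates.* We claim that each of (15)–(18) below fails with probability at most $e^{-3KH}$. The first two are
$$\|\Phi_S\|\le C\sqrt{Kd}\quad\text{for all }|S|\le K,\tag{15}$$
$$s_{\min}(\Phi_S)\ge\epsilon\sqrt{Kd}\quad\text{for all }|S|=k.\tag{16}$$
The other two concern all disjoint sets $T,R$ with $|T|=2K$ and $1\le r=|R|\le K$. Every $u$ in the range of $\Phi_T^\dagger\Phi_R$ with $\|u\|^2=2K$ has block norms $a_j$ satisfying
$$\sum_{j\in T}|a_j^2-1|\le C\big(\sqrt{Kr}+K\sqrt{H/d}\big),\tag{17}$$
$$\sum_{j\in T}\chi(a_j)\le12r\log(1/\epsilon)+CKH/d+2K\epsilon^2.\tag{18}$$

Estimate (15) follows from $\mathbb P(\|\Phi_S\|>\sqrt M+\sqrt{Kd}+s)\le e^{-s^2/2}$ and a union bound over at most $e^{KH}$ sets.

For (16), we use [24, Proposition A.3]: an $M\times M'$ Gaussian matrix with $M\ge M'\ge2$ satisfies
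$$\mathbb P(s_{\min}\le s)\le(es\sqrt M/b)^b,\qquad b=M-M'+1.$$
Here $b\ge Ed/2$, and the base is at most $10\epsilon/p^2\le\sqrt\epsilon$. One set therefore fails with probability at most $\exp(-\theta BKH/(4\sqrt A))$. There are at most $e^{3KH}$ sets, so a large $B$ suffices.

For (17) and (18), there are at most $e^{3KH}$ pairs $(T,R)$. By rotation invariance of $\Phi_T$, the range of $\Phi_T^\dagger\Phi_R$ is a uniformly random subspace of dimension $rd$. We may thus write $u=\sqrt{2K}\,Ov$, where $O$ is a uniformly random isometric embedding of $\mathbb R^{rd}$ into $\mathbb R^{2Kd}$ and $\|v\|=1$.

For fixed signs $\sigma_j$, the sum $\sum_j\sigma_j(a_j^2-\|v\|^2)$ is a quadratic form in $v$. For fixed $v$, it has mean zero and is a $4K$-Lipschitz function of the uniform unit vector $Ov$. By concentration on the sphere [25, Chapter 5], its modulus exceeds $s$ with probability at most $2e^{-cds^2/K}$. The supremum of this modulus over unit $v$ is at most twice its maximum on a $1/4$-net of size $9^{rd}$. A union bound over the net, the $4^K$ sign patterns and the pairs gives (17).

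For (18), fix $v$ and write $u=\sqrt{2K}g/\|g\|$ with $g$ standard Gaussian. The event $\|g\|^2\le4Kd$ is independent of $u$ and has probability at least $1/2$. On this event,
$$e^{d\chi(a_j)/2}\le\max(1,X_j),\qquad X_j=\Big(\frac{\sqrt{2d}}{3\|g[j]\|}\Big)^{d/2}.$$
The bound $\mathbb P(\|g[j]\|\le s\sqrt d)\le(\sqrt e\,s)^d$ gives $\mathbb P(X_j\ge x)\le x^{-2}$, so $\mathbb E\max(1,X_j)\le2$. Hence
$$\mathbb E\exp\Big(\frac d2\sum_j\chi(a_j)\Big)\le2\cdot4^K.$$
Apply Markov's inequality on an $\epsilon^5$-net of size at most $\epsilon^{-6rd}$, for every pair. Passing from the net to all $v$ costs at most $2K\epsilon^2$, which gives (18).

*Step 2: the kernel.* Assume (15)–(18), and suppose that a nonzero $h\in\ker\Phi$ violates (4). Order its block norms as $z_1\ge z_2\ge\cdots$, with $z_j=0$ for $j>n$. Normalize so that $\sum_{j\le2K}z_j^2=2K$. Then $z_K\le\sqrt2$ and
$$\sum_{j>K}z_j^p\le\sum_{j\le K}z_j^p\le2K.$$
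For $i\ge K$, split the indices after $i$ into consecutive groups of size $K$, as in [2]. By (15),
$$\|\Phi h_{\{j>i\}}\|\le C\sqrt d\Big(Kz_{i+1}+\sum_{j>i}z_j\Big)\le CK\sqrt d\;z_{i+1}^{1/2},\tag{19}$$
where we used $\sum_{j>i}z_j\le2Kz_{i+1}^{1-p}$ and $p\le1/2$.

Taking $i=k$ and comparing with (16) gives $z_{k+1}\ge\epsilon^3$ when $p_0$ is small. Thus $z_j^p\ge e^{-3\theta}\ge1/2$ for $j\le k+1$. Put $\Gamma=\sum_{j\le2K}|z_j^p-1|$. The violation of (4) implies
$$\max\Big(\frac12,\frac E4\Big)\le\sum_{j>2K}z_j^p\le\Gamma\le(6\theta+2p)K.\tag{20}$$

Let $r=\lceil2\Gamma\rceil\le4\Gamma\le K$. By (20), $z_{2K+r+1}^p\le1/2$, so $z_{2K+r+1}^{1/2}\le\epsilon^7$. Let $T$ be the first $2K$ indices and $R$ the next $r$. From $\Phi h=0$, (16) and (19), we get
$$\|h_T+\Phi_T^\dagger\Phi_Rh_R\|\le C\epsilon^6\sqrt K\le\epsilon^5\sqrt K.$$
So $h_T$ lies within $2\epsilon^5\sqrt K$ of a vector $u$ to which (17) and (18) apply. In particular, $\sum_{j\in T}|z_j-a_j|\le3K\epsilon^5$.

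For $z\ge\epsilon^3$, we have $|z^p-1|\le p(3|z-1|+\chi(z))$. Using also $\epsilon\le p$ and $H\le Ad$, we obtain
$$\Gamma\le Cp\sqrt{Kr}+CK\lambda+12\theta r.$$
Since $r\le4\Gamma$, the last term is at most $\Gamma/4$, and the first is at most $\Gamma/4+Cp^2K$. Hence $\Gamma\le CK\lambda$. For large $B$, this contradicts $\Gamma\ge E/4\ge BK\lambda/4$. ∎

### 4.2. The optimal number of measurements

Let $M^*$ be the least number of rows of a $(K,p)$-recovering matrix with $n$ blocks of size $d$.

**Corollary 1**

*(a) If $p\in(0,1)$ is fixed, $n\ge2K$, $K\to\infty$ and $H/d\to0$, then*
$$M^*=(\kappa_p(n/K)+o(1))Kd.$$

*(b) If $3K\le n\le AK$, then, with constants depending only on $A$,*
$$M^*-2Kd+d\ \asymp\ d+Kd\Big(p^2+\frac p{\sqrt d}\Big).$$
*The same holds with absolute constants if $n\ge3K$ and $d\ge H/p^2$.*

*(c) If $3K\le n\le AK$, the supremum of the exponents $p\in(0,1)$ for which $M^*\le(2K+1)d$ has order $\sqrt{\min(d,K)}/K$, with constants depending only on $A$.*

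**Proof** Part (a) combines Theorem 1 and Proposition 1. Part (b) combines Theorem 2, the bound $M^*\ge2Kd$ and Proposition 2. In its first case $H$ is bounded, and in its second case $p\sqrt{H/d}\le p^2$. For (c), the same two results show that $K(p^2+p/\sqrt d)\le C$ is necessary and that $K(p^2+p/\sqrt d)\le c_A$ is sufficient. ∎

Since $F_p(1)=2$ and $F_p'(1)=1$, we have $\kappa_p(\rho)>2$ for all $p>0$ and $\rho>2$. For $p=1/2$, the substitution $u=1/t$ gives $F_{1/2}=(1+u)/(1-u+u^2)$. Its maximum is $1+2/\sqrt3$, attained at $u=\sqrt3-1$. Table 1 lists further values.

Table 1. The maximum of $F_p$ and its location $t_p$, rounded. The maximum equals $\kappa_p(n/K)$ when $n/K\ge1+t_p$.

| $p$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|
| $t_p$ | 1.01 | 1.10 | 1.37 | 2.16 | 7.3 |
| $\max F_p$ | 2.005 | 2.049 | 2.155 | 2.384 | 2.984 |

By Proposition 1, the convex model needs at most $(4+o(1))Kd$ measurements when $H/d\to0$. In the regime of Corollary 1(a), the non-convex model therefore saves at most a factor $4/\kappa_p(n/K)$, even with the best matrix.

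## 5. Conclusion

We have bounded the number of measurements needed by the mixed $\ell_2/\ell_p$-norm optimization for every matrix. No improvement of the sufficient conditions in [5–7] can be satisfied with fewer rows than Theorems 1 and 2 allow. For fixed $p$, large $K$ and long blocks, the optimal constant is $\kappa_p(n/K)$, and Gaussian matrices attain it. For $3K\le n=O(K)$, the optimal relative excess over $2Kd$ has order $p^2+p/\sqrt d$, up to an additive $O(1/K)$.

These results concern recovery of all signals by the global minimizer. They do not describe the recovery of random signals or the convergence of the re-weighted algorithm in [5]. The exact dependence of $M^*-2Kd$ on $n$ is also left open when $n/K$ is unbounded and $d<H/p^2$.
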